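# Gradient flow beyond the Gaussian covariate model: an exact criterion for universality of learning curves and an area law

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves computed for Gaussian covariates are routinely compared with experiments on data that are far from Gaussian. We determine when these curves are exact, and in what sense they are otherwise too optimistic.

In the proportional regime with bounded covariance, the expected test error of gradient flow matches its Gaussian value, for all random linear teachers of bounded covariance, all sample ratios and all training times, **if and only if** two conditions hold: the ridge leverage scores concentrate, and a typical input has no close neighbour in the sample. No independence or concentration of measure is assumed. When the labels and the one-dimensional marginals have uniformly integrable squares, the first condition alone gives the same conclusion for arbitrary fixed labels.

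The necessity proof rests on a non-asymptotic area law. Take any input distribution with a finite second moment, a Gaussian teacher with Gaussian noise, and a Poisson sample size. On a log-log plot, the signed area between the Bayes learning curve and its Gaussian prediction, from any sample size to infinity, is nonnegative. At a single sample size the prediction can be beaten, and we find the asymptotically sharp lower bound.

## 1 Introduction

### 1.1 Preliminaries

Bodin & Macris (2022) computed the time evolution of the test error of gradient flow in the Gaussian covariate model, extending the static theory of Loureiro et al. (2021). They then inserted the second moments of MNIST and Fashion-MNIST into their formulas. The agreement was good, and where it deteriorated the measured error lay above the prediction. For which data are such formulas correct, and does their error have a sign?

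Known answers to the first question are sufficient conditions. They ask for concentration of all quadratic forms, or of all Lipschitz or convex Lipschitz functions of the input (Bai & Zhou, 2008; Louart & Couillet, 2018; Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024), or for asymptotically Gaussian projections (Montanari & Saeed, 2022). Cheng (2026) treats gradient flow and other spectral filters under assumptions of the first kind. Failures of universality are studied by Pesce et al. (2023) and Yaakoubi et al. (2026). The closest converse is due to Yaskov (2016). For isotropic vectors, he characterizes the Marchenko–Pastur law through quadratic forms in the resolvent of the random matrix itself.

The second question has a history in Gaussian process regression, where the same formula appears as an approximation (Sollich & Halees, 2002) and has leverage-dependent refinements (Malzahn & Opper, 2005). The distribution-free lower bounds of Micchelli & Wahba (1981) and Opper & Vivarelli (1999) lie below it. Mourtada (2020, 2022) showed that Gaussian inputs are asymptotically the most favourable for isotropic ridge regression and for ordinary least squares. We will see that this pointwise statement fails for ridge regression with every spectrum that is not flat, while an integrated statement always holds.

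### 1.2 Model description

**Data model.** The inputs are i.i.d. copies of a vector $x\in\mathbb R^d$ with second moment $\Sigma=\mathbb E[xx^T]$, whose eigenvalues are $s_i$. We put $U=d\Sigma$. The matrix $X$ has the training inputs as rows, and $Y$ is the vector of labels.

**Learning task.** We consider two kinds of labels. Each problem has a *Gaussian twin*, which is an instance of the model of Bodin & Macris.

- *Random teacher.* Here $y=x^T\beta^*+\sigma\xi$, with independent standard Gaussian noise $\xi$ and with $\beta^*\sim\mathcal N(0,V)$ drawn once. The twin has the same teacher and inputs $\mathcal N(0,\Sigma)$.
- *Fixed labels.* The pair $(x,y)$ has an arbitrary square-integrable law. The twin is the centred Gaussian pair with the same second moments.

**Gradient flow and test error.** With $\lfloor\phi d\rfloor$ samples we run
$$\dot\beta_t=X^T(Y-X\beta_t)-\lambda\beta_t,\qquad\beta_0=0 .$$
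A pair $(t,\lambda)$ is *admissible* if $t<\infty$ and $\lambda\ge0$, or if $t=\infty$ and $\lambda>0$. The test error is $\mathcal E_{\rm gen}(t)=\mathbb E(y-x^T\beta_t)^2$, averaged over all randomness. The test error of the twin is $\mathcal E^G_{\rm gen}(t)$.

**Bayes error.** Take the random teacher with $V=I$ and $\sigma^2=\lambda>0$. Other Gaussian priors reduce to this one by a linear change of $x$. The end point $\beta_\infty$ is then the posterior mean, and no learning rule does better. For a sample of Poisson size with mean $n$ and a fresh input $x$, define
$$v_n=\lambda\big(1+x^T(X^TX+\lambda)^{-1}x\big),\qquad \mathcal E(n)=\mathbb E\,v_n .$$
Thus $v_n$ is the predictive variance and $\mathcal E(n)$ is the Bayes error. Its Gaussian prediction is the unique positive solution $\zeta=\zeta(n)$ of
$$\zeta=\lambda+\sum_i\frac{\zeta s_i}{ns_i+\zeta},\tag{1}$$
which is the self-consistent equation of Bodin & Macris at $z=-\lambda$.

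### 1.3 Contributions

1. For bounded $U$, we give a necessary and sufficient condition for the Gaussian gradient-flow curves to hold for random teachers (Result 2.1). It involves only the law of one input and the inner product of two. To our knowledge it is new even for the Marchenko–Pastur law.
2. We extend the sufficiency to arbitrary fixed labels under uniform integrability (Result 2.2).
3. We prove an area law for the Bayes error, valid for every square-integrable input distribution (Result 2.3).
4. We find the asymptotically best lower bound on $\mathcal E(n)$ that depends only on the spectrum (Result 2.4).

All results are proved in the appendices.

**Notations.** We write $x'$ for an independent copy of $x$, and $\mathbb E_x$ for the average over $x$ alone. We put $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$ and $\omega(r)=r-1-\log r\ge0$.

## 2 Main results

### 2.1 When the Gaussian curves are exact

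**Assumptions 2.1.** We are given an input distribution on $\mathbb R^d$ for each $d\to\infty$, with $\|U\|\le K$ for a constant $K$.

The two conditions are the following.

**(A) Equal leverage.** For every $\kappa>0$,
$$\mathbb E\,\Big|x^T(U+\kappa)^{-1}x-\tfrac1d\operatorname{Tr}\big[U(U+\kappa)^{-1}\big]\Big|\to0 .$$

**(B) No close neighbours.** For every $\varepsilon>0$,
$$d\;\mathbb P\big(|x^Tx'|>\varepsilon\big)\to0 .$$

**Result 2.1.** *Under Assumptions 2.1, the following are equivalent.*

*(i) Conditions (A) and (B) hold.*

*(ii) For every random teacher with $\|V\|$ and $\sigma$ bounded in $d$, every $\phi>0$ and every admissible $(t,\lambda)$,*
$$\mathcal E_{\rm gen}(t)-\mathcal E^G_{\rm gen}(t)\to0 .$$

*(iii) For some $\lambda>0$ and every $\phi>0$, $\ \limsup_d\,[\mathcal E(\phi d)-\zeta(\phi d)]\le0$.*

Statement (iii) is one-sided and concerns a single noise level. Data that are never harder than predicted, at that one level, must therefore follow the Gaussian curves at all times and for all these teachers.

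**Result 2.2.** *Suppose Assumptions 2.1 hold and the labels are fixed. Suppose the variables $y^2$ and $(u^Tx)^2$ are uniformly integrable over all $d$ and all $\|u\|^2\le d$. Then (A) implies (B), and it implies $\mathcal E_{\rm gen}(t)-\mathcal E^G_{\rm gen}(t)\to0$ for every $\phi>0$ and every admissible $(t,\lambda)$.*

The labels may be nonlinear, binary or heteroscedastic. A uniform bound on moments of order $2+\epsilon$ is enough for the integrability.

**Remark 1.** The proof also recovers the two-point function $\tilde f_1$ of Bodin & Macris at negative arguments; see (10).

**Remark 2.** If $U=I$, then $\mathcal E(n)=\lambda+\frac\lambda d\mathbb E\operatorname{Tr}(X^TX+\lambda)^{-1}$. So the expected spectral distribution of $X^TX$ converges to the Marchenko–Pastur law at every aspect ratio if and only if $\|x\|\to1$ in probability and (B) holds.

### 2.2 An area law for the test error

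The next result takes no limit and does not use Assumptions 2.1. In infinite dimension, the teacher is the Gaussian process with covariance $\langle x,x'\rangle$. Put
$$\ell_n(x)=\lambda+\zeta\,x^T(n\Sigma+\zeta)^{-1}x ,$$
so that $\mathbb E\ell_n=\zeta(n)$ by (1).

**Result 2.3.** *Let $x$ take values in a separable Hilbert space, with $\mathbb E\|x\|^2<\infty$. For all $\lambda>0$ and $N>0$,*
$$\int_N^\infty\log\frac{\mathcal E(n)}{\zeta(n)}\,\frac{dn}{n}\;\ge\;\log\mathbb E\,\ell_N(x)-\mathbb E\log\ell_N(x)\;\ge\;0 .\tag{2}$$
*The improper integral exists in $[0,\infty]$.*

A learning curve may dip below the Gaussian prediction, but the area gained in the dip is lost again at larger sample sizes. Since $\mathcal E$ is the Bayes error, (2) also bounds the curve of gradient flow with any weight decay and any stopping rule. The right-hand side is explicit, and it is strictly positive unless the leverage score $\ell_N(x)$ is almost surely constant.

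### 2.3 The best case at a single sample size

Let $s_1,\dots,s_d>0$. Define
$$h_i(e)=\Big(\frac{s_i}{s_i-e}-\frac{\lambda}{ne}\Big)^{-1}\qquad\text{for }\ \frac{\lambda s_i}{\lambda+ns_i}<e<s_i ,$$
with $h_i(s_i)=0$ and $h_i=\infty$ below this interval. Put
$$\mathcal E_*(n)=\lambda+\min\Big\{\sum_ie_i:\ 0\le e_i\le s_i,\ \ \sum_ih_i(e_i)\le n\Big\}.$$

**Result 2.4.** *Let $\lambda,n>0$.*

*(a) Every distribution with this spectrum satisfies $\mathcal E(n)\ge\mathcal E_*(n)$.*

*(b) We have $\mathcal E_*(n)\le\zeta(n)$, with equality if and only if all the $s_i$ are equal.*

*(c) Replace each $s_i$ by $m$ copies of $s_i/m$, and $n$ by $mn$. This changes neither $\zeta$ nor $\mathcal E_*$. As $m\to\infty$, the infimum of the Bayes error over all distributions with the new spectrum tends to $\mathcal E_*(n)$.*

Finiteness of the $h_i$ gives the Opper–Vivarelli bound. The inequality $h_i(e)\ge1-e/s_i$ gives the Micchelli–Wahba bound. A flat spectrum gives Mourtada's bound for ridge regression, in Poisson form.

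## 3 Applications and examples

### 3.1 Checking the criterion

| Input distribution | (A) | (B) | Gaussian curves hold |
|---|---|---|---|
| $\mathcal N(0,\frac2dI)$ on one of two halves of the coordinates, chosen by a fair coin | yes | yes | yes |
| $rz$, with $z\sim\mathcal N(0,\frac1dI)$ and $r^2$ independent, bounded, of fixed non-constant law | no | yes | no |
| $k$ randomly placed entries $\pm k^{-1/2}$, with independent signs | yes | iff $k\to\infty$ | iff $k\to\infty$ |
| Uniform on a unit-norm tight frame of $n_{\rm tot}$ points with vanishing coherence | yes | iff $n_{\rm tot}/d\to\infty$ | iff $n_{\rm tot}/d\to\infty$ |

In the first row, the quadratic form of the projection on one half does not concentrate, so the usual sufficient conditions fail. In the third row, $\mathbb E(x^Tx')^4\le3/(k^2d)+3/d^2$, which gives (B) when $k\to\infty$. For bounded $k$, two supports share exactly one coordinate with probability of order $1/d$. In the last row, the quantity in (B) eventually equals $d/n_{\rm tot}$ for each $\varepsilon<1$.

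### 3.2 Realistic datasets

The last row is a deterministic dataset sampled with replacement. For it, the requirement $n\ll n_{\rm tot}$ that Bodin & Macris use in their experiments is exactly the condition for validity. On a general dataset, both (A) and (B) can be inspected without labels and without training.

Result 2.3 shows that unequal leverage pushes the Bayes curve upward on average, which is the direction they observed. It does not prove their observation, because their experiments use one fixed label and an untuned ridge. Three examples show the limits of such statements.

- *Dips can be arbitrarily deep.* For $s=(1,\epsilon)$, $n=1$ and $\lambda\to0$, equation (1) gives $\zeta\to\sqrt\epsilon$, while $\mathcal E_*\to\epsilon$. Result 2.4(c) realizes this gap.
- *An untuned curve can lie below its own prediction.* For $x$ uniform on the signed coordinate vectors and $V=I$, every ridge estimator has error at most $1+2\sigma^2$. For $\sigma>0$, the Gaussian curve at $\phi=1$ diverges as $\lambda\to0$.
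- *Result 2.2 needs its integrability assumption.* Let $x_1=\pm\sqrt d$ with probability $d^{-2}$ and $x_1=0$ otherwise. Let the other coordinates be independent $\mathcal N(0,1/d)$, and let $y=\sqrt d\,x_1$. Conditions (A) and (B) hold. With probability tending to one all training labels vanish, whereas the twin learns part of the signal.

### 3.3 Noiseless scaling laws

At $\lambda=0$, the variable $v_n$ is the squared distance from $x$ to the span of the sample. If $s_i\sim i^{-\alpha}$ with $\alpha>1$, comparing the sum in (1) with an integral gives
$$\zeta(n)\sim C_\alpha n^{1-\alpha},\qquad C_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^\alpha .$$

**Result 3.1.** *Let $\lambda=0$ and $s_i\sim i^{-\alpha}$ with $\alpha>1$. Suppose $\mathbb E\log v_n\ge-(\alpha-1+o(1))\log n$. Then*
$$\limsup_{n\to\infty}n^{\alpha-1}\mathcal E(n)\ge C_\alpha .$$

The hypothesis says that the typical predictive variance does not decay with a larger exponent than the Gaussian one. Under it, no distribution has a better prefactor than the Gaussian prediction. For Brownian motion observed at uniform random points, $s_i\sim(\pi i)^{-2}$ and the true error is asymptotically $1/(3n)$. Result 3.1 gives the constant $1/4$, and the Micchelli–Wahba bound gives $1/\pi^2$.

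## 4 Conclusion

For bounded covariance and random teachers, the Gaussian description of gradient flow has exactly two obstructions: unequal leverage and close neighbours. Either one forces the Bayes curve above its prediction at some sample ratio.

The area law needs no bound on the spectrum, but the criterion does. Extending the criterion to power-law spectra, and to the end point $t=\infty$, $\lambda=0$, remains open. It would also be useful to know whether an area law holds for sparse priors.

## A Interpolation and the area law

We trade the population covariance for samples, one sample at a time. This is a Poisson version of the interpolation of Cheng & Montanari (2024), and it plays the role of the characteristic lines in the Dyson argument of Bodin & Macris. The sum rule in Lemma A.1 is of the type used by Korada & Macris (2010) and Barbier et al. (2020). The new ingredient is the monotonicity of its integrand. Concavity statements of this kind fail for general observation channels (Kireeva & Mourrat, 2024).

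### A.1 A monotone quantity

Let $x\in\mathbb R^d$. Fix $n,\lambda,z>0$ and put $c=n\lambda/z$. Training points arrive at rate $n$ during $\theta\in[0,1]$. Let $S_\theta$ be the sum of $x_jx_j^T$ over the points that have arrived by time $\theta$. Define
$$H_\theta=\lambda I+(1-\theta)c\Sigma+S_\theta,\qquad G_\theta=H_\theta^{-1},\qquad\delta_\theta(x)=x^TG_\theta x,$$
$$B_\theta=n\,\mathbb E_x\frac{xx^T}{1+\delta_\theta(x)},\qquad\rho_\theta^2=\frac{(x^TG_\theta x')^2}{(1+\delta_\theta(x))(1+\delta_\theta(x'))},$$
where $x,x'$ are independent of the training points. We often drop the index $\theta$.

The process $H_\theta$ has generator
$$\mathcal L\Phi(H)=n\,\mathbb E_{x'}\big[\Phi(H+x'x'^T)-\Phi(H)\big]-c\,D\Phi(H)[\Sigma].$$
By the Sherman–Morrison formula, the arrival of $x'$ lowers $\delta(x)$ by $(x^TGx')^2/(1+\delta(x'))$. Equivalently, it multiplies $1+\delta(x)$ by $1-\rho^2$. Since $G\preceq\lambda^{-1}I$, the jumps of $\log\det H$ are at most $\|x'\|^2/\lambda$. Those of $\delta(x)$ and $\log(1+\delta(x))$ are at most $\|x\|^2/\lambda$ in size. A second moment therefore suffices to apply Dynkin's formula below.

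Put
$$I(n)=\mathbb E\log\det(H_1/\lambda),\qquad\Psi(n,z)=\log\det\Big(I+\frac{n\Sigma}z\Big)+n\Big(\log\frac z\lambda-1+\frac\lambda z\Big).$$

**Lemma A.1.** *The function $D(\theta)=n\,\mathbb E\,\omega\big(\lambda(1+\delta_\theta(x))/z\big)$ satisfies*
$$\Psi(n,z)-I(n)=\int_0^1D(\theta)\,d\theta,\qquad D'(\theta)\ge\frac{n^2}2\,\mathbb E\rho_\theta^4 .$$

*Proof.* Let $g(\theta)=\mathbb E\log\det(H_\theta/\lambda)$. Then $g(0)=\log\det(I+n\Sigma/z)$, $g(1)=I(n)$, and
$$g'(\theta)=n\,\mathbb E\log(1+\delta(x))-c\,\mathbb E\operatorname{Tr}[G\Sigma]=n\Big(\log\frac z\lambda-1+\frac\lambda z\Big)-D(\theta).$$
Integrating gives the first claim.

For the second, apply the generator to the two terms of $g'$:
$$\mathcal L\big[n\,\mathbb E_x\log(1+\delta(x))\big]=n^2\,\mathbb E_{x,x'}\log(1-\rho^2)+c\operatorname{Tr}[G\Sigma GB],$$
$$\mathcal L\operatorname{Tr}[G\Sigma]=-\operatorname{Tr}[G\Sigma GB]+c\operatorname{Tr}[G\Sigma G\Sigma].$$
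We also have $n^2\mathbb E_{x,x'}\rho^2=\operatorname{Tr}[GBGB]$. Adding and subtracting this quantity completes a square:
$$D'=-g''=\mathbb E\big\|G^{1/2}(B-c\Sigma)G^{1/2}\big\|_F^2+n^2\,\mathbb E\big[-\log(1-\rho^2)-\rho^2\big].$$
The last bracket is at least $\rho^4/2$. ∎

### A.2 Proof of Result 2.3

We have
$$\partial_z\Psi=\frac nz\Big(1-\frac\lambda z-\sum_i\frac{s_i}{ns_i+z}\Big).$$
The bracket increases with $z$ and vanishes at $\zeta$, so $\zeta$ minimizes $\Psi(n,\cdot)$. Using (1) again gives $\frac{d}{dn}\Psi(n,\zeta(n))=\log(\zeta/\lambda)$. Differentiating in the Poisson intensity gives $I'(n)=\mathbb E\log(v_n/\lambda)$. Hence
$$\Delta(n):=\int_0^n\big(\log\zeta(m)-\mathbb E\log v_m\big)\,dm=\Psi(n,\zeta(n))-I(n).\tag{3}$$

First apply Lemma A.1 with $z=\zeta(n)$. Then $\lambda(1+\delta_0)=\ell_n$. Since $\int_0^1D=D(0)+\int_0^1(1-\theta)D'$, we obtain
$$\Delta(n)\ge n\,\mathbb E\,\omega(\ell_n/\zeta)+\frac{n^2}4\inf_\theta\mathbb E\rho_\theta^4 .\tag{4}$$
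Here $\mathbb E\,\omega(\ell_n/\zeta)=\log\mathbb E\ell_n-\mathbb E\log\ell_n$.

Next apply the lemma with $z=\mathcal E(n)$. Since $\zeta$ minimizes $\Psi$ and $D$ is nondecreasing,
$$\Delta(n)\le\Psi(n,\mathcal E(n))-I(n)\le D(1)=nJ(n),\qquad J(n):=\log\mathcal E(n)-\mathbb E\log v_n .\tag{5}$$

Inequality (5), and inequality (4) without its last term, extend to a Hilbert space. To see this, project $x$ on the first $k$ eigenvectors of $\Sigma$ and let $k\to\infty$. The solution of (1) converges, and $v_n$ and $\ell_n$ converge pointwise. Both lie between $\lambda$ and $\lambda+\|x\|^2$, so dominated convergence applies.

By (3), $\log(\mathcal E/\zeta)=J-\Delta'$. Therefore, for $N<N'$,
$$\int_N^{N'}\log\frac{\mathcal E}{\zeta}\,\frac{dn}n=\frac{\Delta(N)}N-\frac{\Delta(N')}{N'}+\int_N^{N'}\frac{nJ-\Delta}{n^2}\,dn.\tag{6}$$
The last integrand is nonnegative by (5). Since $v_m\ge\lambda$, we also have
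$$0\le\frac{\Delta(N')}{N'}\le\frac1{N'}\int_0^{N'}\log\frac{\zeta(m)}\lambda\,dm .\tag{7}$$
Equation (1) and dominated convergence give $\zeta(m)\to\lambda$, so the right-hand side of (7) tends to zero. Let $N'\to\infty$ in (6) and apply (4) at $N$. ∎

### A.3 Proof of Result 3.1

For $\lambda>0$, equation (6) gives
$$\int_1^N\log\frac{\mathcal E}{\zeta}\,\frac{dn}n\ge-\frac{\Delta(N)}N .$$
As $\lambda\downarrow0$, the quantities $v_n$, $\mathcal E$ and $\zeta$ decrease to their noiseless values. The noiseless $\zeta$ is positive because $\Sigma$ has infinite rank. The function $\mathbb E\log v_n$ is nonincreasing, and it is finite by hypothesis. So the inequality passes to the limit by monotone convergence.

By (3) and the hypothesis, $\Delta(N)/N\le o(\log N)$. If $\limsup\mathcal E/\zeta<1$, the left-hand side would eventually be below $-\eta\log N$ for some $\eta>0$. This is a contradiction. ∎

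## B Test error limits for non-Gaussian data

Assumptions 2.1 are in force. We put $n=\phi d$, $k=\lfloor n\rfloor$ and $R^2=2K$. We use the interpolation with $z=\zeta(n)$ and write $\delta_*=\zeta/\lambda-1$, so that $c=n/(1+\delta_*)$. Note that $\lambda\le\zeta\le\lambda+K$.

Condition (A) has two consequences that we use repeatedly. First, it holds uniformly for $\kappa$ in compact subsets of $(0,\infty)$, because the derivative of the quadratic form is at most $\|x\|^2/\kappa^2$ in size. Second,
$$0\le\|x\|^2-\kappa\,x^T(U+\kappa)^{-1}x\le K\|x\|^2/\kappa .$$
Taking $\kappa$ large shows that $\mathbb E\,|\|x\|^2-\operatorname{Tr}\Sigma|\to0$. Hence
$$\tau_d:=\mathbb E\big[\|x\|^2;\|x\|>R\big]\to0,\qquad d\,\mathbb P\big(|x^Tx'|>\varepsilon,\ \|x\|>R\big)\le\frac{K\tau_d}{\varepsilon^2}\to0 .\tag{8}$$

### B.1 Concentration of the sample leverage

**Lemma B.1.** *Under (A) and (B), $\ \sup_\theta\mathbb E|\delta_\theta(x)-\delta_*|\to0$ for all $\phi,\lambda>0$.*

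*Proof.* Let $\epsilon(\theta)=\mathbb E|\delta_\theta(x)-\delta_*|$. With $\kappa=\zeta/\phi$ we have $\delta_0(x)=\frac\kappa\lambda x^T(U+\kappa)^{-1}x$, and its mean is $\delta_*$. So $\epsilon(0)\to0$ by (A).

For a fixed test input $x$,
$$\delta_\theta(x)=\delta_0(x)+\int_0^\theta x^TG(c\Sigma-B)Gx\,d\theta'+M_\theta(x),$$
where $M$ is the compensated sum of the jumps $-(x^TGx')^2/(1+\delta(x'))$.

*The drift.* We have
$$c\Sigma-B=n\,\mathbb E_{x'}\Big[\frac{\delta(x')-\delta_*}{(1+\delta_*)(1+\delta(x'))}\,x'x'^T\Big],\qquad\mathbb E_x(x^TGx')^2\le\frac{K}{\lambda d}\,\delta(x').$$
The expected absolute value of the integrand is therefore at most $(\phi K/\lambda)\,\epsilon(\theta')$.

*Jumps with $\max(\|x\|,\|x'\|)>R$.* The $L^1$ norm of this part of $M$ is at most twice the expected total size of these jumps. This is at most $4\phi K\tau_d/\lambda^2$.

*The remaining jumps.* Put
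$$T=\mathbb E\big[(x\otimes x)(x\otimes x)^T;\|x\|\le R\big],\qquad\tilde G=G\otimes G\preceq\lambda^{-2}I .$$
For every realization of $G$,
$$\mathbb E_{x,x'}\big[(x^TGx')^4;\|x\|,\|x'\|\le R\big]=\|\tilde G^{1/2}T\tilde G^{1/2}\|_F^2\le\lambda^{-4}\|T\|_F^2 .$$
So this part of $M$ has second moment at most $n\lambda^{-4}\|T\|_F^2$. Moreover $d\,\mathbb E(x^Tx')^2\le K^2$, and for each $\varepsilon>0$
$$d\,\|T\|_F^2=d\,\mathbb E\big[(x^Tx')^4;\|x\|,\|x'\|\le R\big]\le\varepsilon^2K^2+R^8\,d\,\mathbb P(|x^Tx'|>\varepsilon).$$
Thus $d\|T\|_F^2\to0$ by (B).

Gronwall's inequality now gives
$$\sup_\theta\epsilon(\theta)\le e^{\phi K/\lambda}\Big(\epsilon(0)+\frac{4\phi K\tau_d+\sqrt n\,\|T\|_F}{\lambda^2}\Big)\to0 .\qquad∎$$

One extra sample lowers $x^T(X^TX+\lambda)^{-1}x$ by at most $K^2/(\lambda^2d)$ on average. Replacing the Poisson size by $k$ therefore changes this leverage by $O(d^{-1/2})$ in $L^1$, whether or not (A) and (B) hold. In particular, Lemma B.1 at $\theta=1$ also holds with $k$ samples.

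### B.2 The two-point function

Assume (A) and (B), with labels as in Result 2.1(ii) or Result 2.2. Let $Q(\beta)$ be the population squared error, conditionally on $\beta^*$ if the teacher is random. In an eigenbasis of $\Sigma$,
$$Q(\beta)=\sigma_0^2+\sum_is_i(\beta_i-b_i)^2,$$
where $b$ is a best linear predictor. Let $\hat\beta_\theta$ minimize
$$L_\theta(\beta)=\sum_{j\text{ arrived by }\theta}(y_j-x_j^T\beta)^2+(1-\theta)c\,Q(\beta)+\lambda\|\beta\|^2 .$$
The Hessian of $L_\theta$ is $2H_\theta$. Let $r=y-x^T\hat\beta$ be the residual on a fresh pair, where $\hat\beta$ is either $\hat\beta_\theta$ or the ridge estimator on $k$ samples.

**Lemma B.2.** *Let $\chi\in[0,1]$ be a function of the training and test inputs with $\mathbb E\chi\to0$. Then $\mathbb E[r^2\chi]\to0$, uniformly in $\theta$.*

*Proof.* For a random teacher, $\hat\beta-\beta^*=-\lambda G\beta^*+\sigma GX^T\xi$. The conditional mean of $r^2$ given all inputs is then at most
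$$\sigma^2+(\lambda\|V\|+\sigma^2)\,\delta(x)=O(1+\|x\|^2),$$
and (8) gives the claim.

For fixed labels, comparing the objective at $\hat\beta$ and at $0$ gives $\|\hat\beta\|^2\le dZ$, where
$$Z=\frac1{\lambda d}\Big(\sum_jy_j^2+n\,\mathbb Ey^2\Big).$$
The variables $Z$ are uniformly integrable: truncating $y_j^2$ splits $Z$ into a part bounded in $L^2$ and a part of small mean. Write $x^T\hat\beta=\sqrt Z\,x^Tu$, where $\|u\|^2\le d$ and $(Z,u)$ is independent of $x$. For any $A>0$,
$$\mathbb E\big[(x^T\hat\beta)^2\chi\big]\le A^2\,\mathbb E\chi+K\,\mathbb E[Z;Z>A]+\mathbb EZ\,\sup_{\|u\|^2\le d}\mathbb E\big[(x^Tu)^2;(x^Tu)^2>A\big].$$
Let $d\to\infty$ and then $A\to\infty$. Finally, $\mathbb E[y^2\chi]\to0$ by uniform integrability. ∎

Between arrivals, $\min L_\theta$ has derivative $-c\,Q(\hat\beta_\theta)$. The arrival of a pair $(x,y)$ raises it by $r^2/(1+\delta_\theta(x))$. Lemmas B.1 and B.2 therefore give
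$$\mathbb E\min L_1-\mathbb E\min L_0=n\int_0^1\mathbb E\Big[r^2\Big(\frac1{1+\delta_\theta(x)}-\frac1{1+\delta_*}\Big)\Big]d\theta=o(d).$$
We have $\min L_1=\lambda Y^T(XX^T+\lambda)^{-1}Y$. Adding a $j$-th sample raises its mean by at most the mean squared residual, which is $O(1+j/d)$. Replacing the Poisson size by $k+1$ thus costs $O(\sqrt d)$. Computing $\min L_0$ coordinate by coordinate, we obtain, with $k+1$ samples,
$$\frac1n\,\mathbb E\,Y^T(XX^T+\lambda)^{-1}Y=\frac{\sigma_0^2}\zeta+\sum_i\frac{s_i\,\mathbb Eb_i^2}{ns_i+\zeta}+o(1).\tag{9}$$

Now take two ridges $\lambda\ne\lambda'$, and mark by a prime the quantities attached to $\lambda'$. Let $\Gamma(\lambda,\lambda')=\mathbb E[rr']$, where both ridge estimators use the same $k$ samples.

With $k+1$ samples, the leave-one-out identity reads
$$\big[(XX^T+\lambda)^{-1}Y\big]_j=\frac{r_j}{\lambda(1+\delta_j)},$$
where $r_j$ and $\delta_j$ are the residual and leverage of point $j$ with respect to the other $k$ points. By exchangeability and Lemmas B.1 and B.2,
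$$\frac1n\,\mathbb E\,Y^T(XX^T+\lambda)^{-1}(XX^T+\lambda')^{-1}Y=\frac{\Gamma(\lambda,\lambda')}{\zeta\zeta'}+o(1).$$
By the resolvent identity, the left-hand side is minus a divided difference of (9). Hence
$$\Gamma(\lambda,\lambda')=\frac{\zeta-\zeta'}{\lambda-\lambda'}\Big(\sigma_0^2+\sum_i\frac{\zeta\zeta'\,s_i\,\mathbb Eb_i^2}{(ns_i+\zeta)(ns_i+\zeta')}\Big)+o(1).\tag{10}$$
This is $\tilde f_1(-\lambda,-\lambda')$ of Bodin & Macris, and it depends only on second moments.

The twin satisfies all our hypotheses. Its quadratic forms have variance $O(1/d)$, it has $\mathbb E(x^Tx')^4=O(d^{-2})$, and its marginals are Gaussian with bounded variance. So $\Gamma-\Gamma^G\to0$ whenever $\lambda\neq\lambda'$.

### B.3 From ridge regression to gradient flow

Let $f$ be continuous on $[0,\infty)$ with $\sqrt u\,f(u)\to0$ as $u\to\infty$. Put
$$\beta_f=f(X^TX)X^TY,\qquad\|f\|_*=\sup_{u\ge0}\sqrt{1+u}\,|f(u)| .$$
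For the data and for the twin,
$$\mathbb E(x^T\beta_f)^2\le\frac Kd\,\|f\|_*^2\;\mathbb E\|Y\|^2\le\phi K\,\mathbb E[y^2]\,\|f\|_*^2 .\tag{11}$$
Let $f_\lambda(u)=1/(u+\lambda)$. This depends continuously on $\lambda$ in the norm $\|\cdot\|_*$, so (11) extends $\Gamma-\Gamma^G\to0$ to the diagonal $\lambda=\lambda'$.

The span of the $f_\lambda$ is dense for $\|\cdot\|_*$. Indeed, suppose a finite signed measure $\mu$ annihilates all the functions $\sqrt{1+u}\,f_\lambda\in C_0[0,\infty)$. Then $\sqrt{1+u}\,\mu$ has zero Stieltjes transform, so $\mu=0$, and the Hahn–Banach theorem applies.

Since $\|f_\lambda\|_*\to0$ as $\lambda\to\infty$, we may approximate $f$ by a finite sum $\sum_ja_jf_{\lambda_j}$ with $\sum_ja_j=1$. The test error of this sum is $\sum_{i,j}a_ia_j\Gamma(\lambda_i,\lambda_j)$, which differs from that of the twin by $o(1)$. By (11), the same is true for $\beta_f$.

Gradient flow is the case
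$$f(u)=\frac{1-e^{-t(u+\lambda)}}{u+\lambda},$$
which is in our class for every admissible $(t,\lambda)$. This proves (i)⇒(ii) in Result 2.1.

It also proves Result 2.2, once we derive (B) from its hypotheses. Conditioning on $x'$ and setting $u=\sqrt d\,x'/R$,
$$d\,\mathbb P\big(|x^Tx'|>\varepsilon,\ \|x'\|\le R\big)\le\frac{R^2}{\varepsilon^2}\sup_{\|u\|^2\le d}\mathbb E\Big[(u^Tx)^2;(u^Tx)^2>\frac{d\varepsilon^2}{R^2}\Big]\to0 .$$
Together with (8), this gives (B). ∎

### B.4 Necessity of the two conditions

*(ii)⇒(iii).* Take $V=I$, $\sigma^2=\lambda$ and $t=\infty$. By the comment after Lemma B.1, $\mathcal E_{\rm gen}(\infty)=\mathcal E(n)+O(d^{-1/2})$. By Lemma B.1 applied to the twin, $\mathcal E^G_{\rm gen}(\infty)=\zeta(n)+o(1)$.

*(iii)⇒(i).* Fix the value of $\lambda$ given by (iii). By (6) and (7), for $\phi<\phi'$,
$$\frac{\Delta(\phi d)}{\phi d}\le\int_\phi^{\phi'}\log\frac{\mathcal E(ud)}{\zeta(ud)}\,\frac{du}u+\frac1{\phi'}\int_0^{\phi'}\log\frac{\zeta(ud)}\lambda\,du .$$
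The first integrand is bounded, so the first integral has nonpositive $\limsup$ by (iii) and Fatou's lemma. By (1), $\zeta(ud)-\lambda\le\min\{K,(\lambda+K)/u\}$. The second term thus tends to zero as $\phi'\to\infty$, uniformly in $d$. Therefore
$$\Delta(\phi d)/d\to0 .\tag{12}$$
The convergence is locally uniform in $\phi$, because $|\Delta'|\le\log(1+K/\lambda)$.

*Condition (A).* Given $\kappa>0$, choose
$$\phi=\frac\lambda\kappa+\frac1d\operatorname{Tr}\big[U(U+\kappa)^{-1}\big]\in\Big[\frac\lambda\kappa,\frac\lambda\kappa+1\Big].$$
Then $\zeta=\kappa\phi$ and $\ell_n(x)=\lambda+\kappa\,x^T(U+\kappa)^{-1}x$. By (4) and (12), $\mathbb E\,\omega(\ell_n/\zeta)\to0$. For every $\eta>0$ there is a constant $C_\eta$ with $|r-1|\le\eta+C_\eta\,\omega(r)$ for all $r>0$. Hence $\mathbb E|\ell_n-\zeta|\to0$, which is (A).

*Condition (B).* Given $\varepsilon>0$, choose $\phi=\varepsilon\lambda/(2KR^2)$. Operator convexity of the inverse and $c\le n$ give
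$$\lambda^{-1}I\succeq\mathbb EG_\theta\succeq(\mathbb EH_\theta)^{-1}\succeq(\lambda+\phi K)^{-1}I ,$$
so $\|\mathbb EG_\theta-\lambda^{-1}I\|\le\phi K/\lambda^2$.

Fix $x,x'$ of norm at most $R$ with $|x^Tx'|>\varepsilon$. Then $|x^T\mathbb E[G_\theta]\,x'|\ge\varepsilon/(2\lambda)$. Jensen's inequality and $\delta_\theta\le R^2/\lambda$ give
$$\mathbb E\big[\rho_\theta^4\mid x,x'\big]\ge\Big(\frac{\varepsilon}{2(\lambda+R^2)}\Big)^4\qquad\text{for every }\theta .$$
By (4) and (12),
$$n^2\,\mathbb P\big(|x^Tx'|>\varepsilon,\ \|x\|\le R,\ \|x'\|\le R\big)=o(d).$$
Since (A) is already established, (8) removes the restriction on the norms. This is (B), and Result 2.1 is proved. ∎

## C The lower bound at a single sample size

Maximizing a quadratic in $b$ shows that, for $0\le e\le s_i$,
$$h_i(e)=\sup_{b\ge0}\Big[(1+b)^2\Big(1-\frac e{s_i}\Big)-\frac{b^2ne}\lambda\Big].\tag{13}$$
Thus $h_i$ is convex and lower semicontinuous. It is strictly decreasing where it is finite.

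**Part (a).** Let $H=X^TX+\lambda I$, $G=H^{-1}$ and $\bar G=\mathbb EG$, for a Poisson sample. Work in an eigenbasis of $\Sigma$ and put $e_i=\lambda s_i\bar G_{ii}\in[0,s_i]$. Then $\mathcal E(n)=\lambda+\sum_ie_i$.

For any vectors $u$ and $x$,
$$u^T(H+xx^T)^{-1}u=\max_w\Big\{\big[2(u-x)^Tw-w^THw\big]+\big[2x^Tw-(x^Tw)^2\big]\Big\}\le(u-x)^TG(u-x)+1 .$$
Take $u=Ax$ with $A=I+\operatorname{diag}(b_i)$. Mecke's formula for Poisson processes gives
$$\mathbb E\operatorname{Tr}[AGA\,X^TX]=n\,\mathbb E\big[x^TA(H+xx^T)^{-1}Ax\big]\le n+n\sum_ib_i^2s_i\bar G_{ii}.$$
The left-hand side equals $\mathbb E\operatorname{Tr}[AGAH]-\lambda\operatorname{Tr}[A^2\bar G]$. In an eigenbasis of $H$, with eigenvalues $\gamma_j$,
$$\operatorname{Tr}[AGAH]=\frac12\sum_{j,l}A_{jl}^2\Big(\frac{\gamma_j}{\gamma_l}+\frac{\gamma_l}{\gamma_j}\Big)\ge\operatorname{Tr}A^2 .$$
Combining these inequalities,
$$\sum_i\Big[(1+b_i)^2\Big(1-\frac{e_i}{s_i}\Big)-\frac{b_i^2ne_i}\lambda\Big]\le n .$$
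Maximizing over each $b_i$ gives $\sum_ih_i(e_i)\le n$, by (13).

**Part (b).** For any $z>\lambda$, direct substitution gives
$$e=\frac{zs_i}{ns_i+z}\quad\Longrightarrow\quad h_i(e)=\frac{ne}{z-\lambda},\tag{14}$$
and the maximizer in (13) is $b=\lambda/(z-\lambda)$.

Take $z=\zeta$ for every $i$. By (1), $\sum_ie_i=\zeta-\lambda$ and $\sum_ih_i(e_i)=n$. So $\mathcal E_*\le\zeta$. Each $e_i$ is interior to the domain of $h_i$. This point therefore solves the convex program exactly when the derivatives
$$h_i'(e_i)=-\frac{(1+b)^2}{s_i}-\frac{b^2n}\lambda$$
all coincide, that is, when all the $s_i$ are equal.

**Part (c).** The invariance of $\zeta$ follows from (1). The invariance of $\mathcal E_*$ follows from (13) and convexity, which allows equal errors on the copies of each mode.

Take a feasible point $(e_i)$ with $e_i<s_i$ for all $i$. Such points are dense in the feasible set, as one sees by mixing with the point of part (b). Put $p_i=h_i(e_i)/n>0$, so that $\sum_ip_i\le1$.

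Split $\mathbb R^{dm}$ into $d$ blocks of size $m$. With probability $p_i$, draw $x$ from $\mathcal N\big(0,\frac{s_i}{mp_i}I_m\big)$ in block $i$, with zeros in the other blocks. With the remaining probability, put $x=0$. This distribution has the required spectrum.

The blocks are separate isotropic Gaussian problems, with Poisson sample sizes of means $mnp_i$. By Lemma B.1, the Bayes error of block $i$ tends to the solution $z_i$ of
$$p_i(z_i-\lambda)=\frac{z_is_i}{ns_i+z_i}=:\tilde e_i .$$
Block $i$ thus contributes $\tilde e_i$ to the limit of $\mathcal E-\lambda$. By (14), $h_i(\tilde e_i)=np_i=h_i(e_i)$, so $\tilde e_i=e_i$. The Bayes error of the mixture tends to $\lambda+\sum_ie_i$, which can be made arbitrarily close to $\mathcal E_*(n)$. Together with part (a), this proves (c). ∎
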